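\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\pihat}{\hat\pi}
\newcommand{\pgb}{\hat\ell^b_h}
\newcommand{\Rad}{\mathfrak R^n(\mathcal F)}
\newcommand{\ER}{\mathrm{ERegret}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Decision-Focused Learning with One-Sided Bounds:\\
A Short Proof of the Regret Guarantees for Perturbation Gradient Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Huang proved that minimizing the empirical backward Perturbation Gradient (PGB) loss gives an asymptotically best-in-class policy, whether or not the model is well specified. We give a short proof of both of their excess regret bounds. The original argument shows that the surrogate approximates the decision loss uniformly over the hypothesis class. Ours uses only that the surrogate is an upper bound everywhere and is accurate at one predictor. Both bounds then come from a single inequality, and an elementary thinning lemma replaces the multiclass generalization theory used for polyhedral feasible regions. The proof has explicit constants and needs the density assumption only at the best-in-class predictor.
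\end{abstract}

\section{Introduction}

In contextual linear optimization, a decision-maker sees a context $X\in\mathcal X$, picks $z$ from a known set $\Z\subseteq\R^d$, and pays $Y^\top z$ for a random cost vector $Y$. A prediction $t$ of $Y$ determines a plug-in decision, its predicted cost, and its realized cost:
\[
\pihat(t)\in\argmin_{z\in\Z}t^\top z,\qquad V(t)\equiv t^\top\pihat(t),\qquad \ell(t,y)\equiv y^\top\pihat(t).
\]
Given i.i.d.\ copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ and a class $\F$ of predictors $f:\mathcal X\to\R^d$, the goal is to find $f\in\F$ with small excess regret
\[
\ER(f)\equiv\E[\ell(f(X),Y)]-\E[\ell(f^{OR}(X),Y)],\qquad f^{OR}\in\argmin_{f\in\F}\E[\ell(f(X),Y)].
\]
The class need not contain the conditional mean of $Y$.

Because $\ell$ can jump as $t$ varies, Gupta and Huang \cite{GH} train on the Lipschitz \emph{PGB loss}:
\[
\pgb(t,y)\equiv\frac{V(t)-V(t-hy)}{h},\qquad
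\hat f_h\in\argmin_{f\in\F}\frac1n\sum_{i=1}^n\pgb(f(X_i),Y_i).
\]
Their main theorem \cite[Theorem 3.8]{GH} bounds $\ER(\hat f_h)$, up to universal constants, by
\begin{equation}\label{eq:source}
\sqrt{B^3L\,\Rad}+\frac{B}{\sqrt n}\quad\text{for general }\Z,
\qquad
B\sqrt{\frac{\nu\log(|\Z_\angle|+1)}{n}}\quad\text{for polyhedral }\Z.
\end{equation}
As their proof specifies, $h$ is suitably tuned and the regret is averaged over the data. Here $B$ bounds $\Z$, $L$ measures the smoothness of a density, $\Rad$ and $\nu$ measure the complexity of $\F$, and $\Z_\angle$ is the vertex set of $\Z$. All are defined below.

Their proof has three layers. The first bounds the bias of the surrogate at every $f\in\F$. The second proves two high-probability uniform approximation theorems, using a different decomposition for each. The polyhedral one enlarges $\F$ and invokes two theorems of Hu, Kallus and Mao \cite{HKM}. The third layer passes to regret and integrates the tail bounds.

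Uniform approximation is more than the theorem needs. The PGB loss never underestimates $\ell$, so its bias cannot make a bad predictor look good. It can only make a good predictor look bad, and it is enough to rule this out for $f^{OR}$.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item We derive both bounds in \eqref{eq:source} from one inequality, valid for any loss between $\ell$ and $\pgb$ (Lemma~\ref{lem:oracle}). It uses no uniform approximation theorem, enlarged class, or tail integration.
\item We prove the polyhedral rate directly from Sauer's lemma by a thinning step (Lemma~\ref{lem:thin}). This avoids the Natarajan dimension, packing numbers, and the entropy integral. Only three textbook facts, stated in Section~\ref{sec:prelim}, are used without proof.
\item The resulting theorem (Theorem~\ref{thm:main}) has weaker hypotheses. The density condition concerns only $f^{OR}$, the dimension $\nu$ is that of $\F$ itself, and any $h>0$ and any tie-breaking rule are allowed.
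\item For general $\Z$ we obtain $B\sqrt{L\,\Rad}$ in place of $\sqrt{B^3L\,\Rad}$. This gives \eqref{eq:source} for $B\ge1$, which can always be arranged since $B$ is only an upper bound. Some such convention is necessary, because the first bound in \eqref{eq:source} is false as $B\to0$ (Appendix~\ref{app:B}).
\end{itemize}

\subsection{Related Work}

Elmachtoub and Grigas \cite{EG} introduced the decision loss studied here and its convex surrogate SPO+. We borrow their device of breaking ties in the worst way. Liu and Grigas \cite{LG} prove risk bounds for SPO+, and Bennouna et al.\ \cite{BZAO} treat misspecification with a different surrogate. We know of no proof of \eqref{eq:source} other than the one in \cite{GH}.

The PGB loss is an instance of the structured ramp loss \cite{DLTCS}, with score $-t^\top z/h$ and task loss $y^\top z$. Closest in spirit to our argument is the consistency theorem of McAllester and Keshet \cite{MK} for the ramp loss over linear predictors. They also use the surrogate as an upper bound and make it tight only at a comparator. Lemma~\ref{lem:oracle} is a quantitative form of that idea, in which the loss used for generalization may be chosen freely. The pointwise comparisons between $\ell$ and $\pgb$ already appear in \cite[Lemmas 2.1 and E.3]{GH}.

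For general $\Z$ we use the same contraction step as \cite{GH}. It is due to Maurer \cite{Mau}, building on Meir and Zhang \cite{MZ}, and we reproduce his short argument. For polyhedral $\Z$, El Balghiti et al.\ \cite{EEGT} bound the generalization error of $\ell$ through the Natarajan dimension, and Hu, Kallus and Mao \cite{HKM} remove a logarithmic factor in $n$. Lemma~\ref{lem:poly} reaches the latter rate by repeated thinning, which is a form of chaining. Separating functions by a random sample goes back to Dudley \cite{Dud}, and chaining indexed by sample size also appears in Hanneke and Moran \cite{HM}. Our shortcut is to average over the random sample and the random signs in one exponential moment.

\subsection{Notation and Preliminaries}\label{sec:prelim}

Norms are Euclidean and logarithms are natural. As is implicit in \cite{GH}, the minimizers above exist, and $\pihat$, $\hat f_h$ and all suprema are measurable. The following assumption is in force throughout.

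\begin{assumption}[Boundedness]\label{as:bdd}
Every $z\in\Z$ has $\|z\|\le B$, and $\|Y\|\le1$ almost surely.
\end{assumption}

For a loss $\phi(t,y)$, write
\[
P\phi(f)\equiv\E[\phi(f(X),Y)],\qquad P_n\phi(f)\equiv\frac1n\sum_{i=1}^n\phi(f(X_i),Y_i),
\]
and let $A_\phi\equiv\{(\phi(f(X_i),Y_i))_{i=1}^n:f\in\F\}$ be the set of loss vectors on the data. For $A\subseteq\R^n$, let $r(A)\equiv\E_\epsilon\sup_{a\in A}\epsilon^\top a$, where $\epsilon$ is uniform on $\{\pm1\}^n$. We use three facts from \cite[Chapter 3]{MRT}.
\begin{itemize}[leftmargin=*]
\item \emph{Symmetrization.} If $\phi$ is bounded, then $\E\sup_{f\in\F}(P-P_n)\phi(f)\le\frac2n\,\E\,r(A_\phi)$.
\item \emph{Massart's lemma.} If $A\subseteq[-B,B]^n$ is finite and nonempty, then $r(A)\le B\sqrt{2n\log|A|}$.
\item \emph{Sauer's lemma.} If $M\ge\nu\ge1$, a family of sets of VC dimension at most $\nu$ has at most $(eM/\nu)^\nu$ membership patterns on any list of at most $M$ points.
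\end{itemize}

\section{Properties of the PGB Loss}

Let $\ell^+(t,y)\equiv\sup\{y^\top z: z\in\Z,\ t^\top z=V(t)\}$ be the decision loss under worst-case tie-breaking. Unlike $\ell$, it depends on $t$ only through the set of optimal decisions.

\begin{lemma}[Sandwich]\label{lem:basic}
For all $t,y\in\R^d$ and $h>0$,
\[
\ell(t,y)\ \le\ \ell^+(t,y)\ \le\ \pgb(t,y)\ \le\ \ell(t-hy,y).
\]
In particular, all these losses lie in $[-B,B]$ when $\|y\|\le1$.
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}.

\section{Performance Guarantees}

\textbf{Key Intuition.}
We use the two ends of the sandwich at different predictors. At the data-dependent predictor $\hat f_h$ we use $\ell\le\pgb$, which costs nothing. At the fixed predictor $f^{OR}$ we use $\pgb(t,y)\le\ell(t-hy,y)$, and a shift by $hY$ barely changes a smooth distribution. The passage from sample to population can be made with any loss between $\ell$ and $\pgb$. For general $\Z$ we choose $\pgb$, which is Lipschitz. For polyhedral $\Z$ we choose $\ell^+$, whose loss vectors can be counted.

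\subsection{A One-Sided Oracle Inequality}

\begin{assumption}[Smooth Density at the Comparator]\label{as:dens}
For almost every $y$, the law of $f^{OR}(X)$ given $Y=y$ has a density whose logarithm is $L$-Lipschitz on $\R^d$.
\end{assumption}

Assumption 3.1 of \cite{GH} asks this of every $f\in\F$. That excludes, for example, any class containing the zero predictor.

\begin{lemma}[Oracle Inequality]\label{lem:oracle}
Under Assumption~\ref{as:dens}, for every $h>0$ and every loss $\phi$ with $\ell\le\phi\le\pgb$,
\[
\E\,\ER(\hat f_h)\ \le\ 2BLh+\frac2n\,\E\,r(A_\phi).
\]
\end{lemma}

\subsection{Complexity Bounds}

It remains to bound $r(A_\phi)$ for our two choices of $\phi$. The multivariate Rademacher complexity of $\F$ is $\Rad\equiv\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_i^\top f(X_i)$, where the $\sigma_i$ are independent and uniform on $\{\pm1\}^d$.

\begin{lemma}[Complexity for General $\Z$, after Maurer]\label{lem:gen}
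$\frac1n\,\E\,r(A_{\pgb})\le\frac{2\sqrt3\,B}{h}\,\Rad$.
\end{lemma}

Call $\Z$ \emph{polyhedral} if its convex hull is a polytope, and let $\Z_\angle\subseteq\Z$ be the set of vertices.

\begin{assumption}[VC-Linear-Subgraph Dimension]\label{as:vc}
The sets $\{(x,\beta,s):\beta^\top f(x)\le s\}\subseteq\mathcal X\times\R^{d}\times\R$, for $f\in\F$, form a family of VC dimension at most $\nu$, where $\nu\ge1$ is an integer.
\end{assumption}

Assumption 3.6 of \cite{GH} asks this of the larger class $\{(x,y)\mapsto f(x)+hy:f\in\F,\ h\in\R\}$, so it implies ours. (A class of dimension zero is a single predictor and has no excess regret.)

Sauer's and Massart's lemmas alone would give the polyhedral rate with an extra logarithmic factor in $n$. To remove it, we first discard most of the loss vectors.

\begin{lemma}[Thinning]\label{lem:thin}
Let $A\subseteq[-B,B]^n$ be finite and nonempty, and let $m\ge1$ be an integer. There are a set $I$ of at most $m$ coordinates and a subset $A'\subseteq A$, whose members have distinct restrictions to $I$, such that
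\[
r(A)\ \le\ r(A')+B\sqrt{8n/m}\,\log|A|.
\]
\end{lemma}

\begin{lemma}[Complexity for Polyhedral $\Z$]\label{lem:poly}
If $\Z$ is polyhedral and Assumption~\ref{as:vc} holds, then $r(A_{\ell^+})\le32B\sqrt{n\nu\log|\Z_\angle|}$ almost surely.
\end{lemma}

\subsection{Excess Regret Bounds}

\begin{theorem}[Excess Regret Bounds]\label{thm:main}
Under Assumptions~\ref{as:bdd} and~\ref{as:dens}, the following hold for every $h>0$.
\begin{enumerate}[label=\roman*),leftmargin=*]
\item For any $\Z$,
\[
\E\,\ER(\hat f_h)\ \le\ 2BLh+\frac{7B}{h}\,\Rad.
\]
\item If $\Z$ is polyhedral and Assumption~\ref{as:vc} holds, then
\[
\E\,\ER(\hat f_h)\ \le\ 2BLh+64B\sqrt{\frac{\nu\log|\Z_\angle|}{n}}.
\]
\end{enumerate}
\end{theorem}

To recover \eqref{eq:source}, take $h=\sqrt{\Rad/L}+1/(L\sqrt n)$ in i) and any $h\le1/(L\sqrt n)$ in ii). The right sides are then at most
\[
9B\sqrt{L\,\Rad}+\frac{2B}{\sqrt n}
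\qquad\text{and}\qquad
67B\sqrt{\frac{\nu\log(|\Z_\angle|+1)}{n}}.
\]
The values of $h$ used in \cite{GH} are also covered. In ii) their value is $1/(L\sqrt n)$. In i) it is $\sqrt{B\,\Rad/L}$, which gives at most $9\sqrt{B^3L\,\Rad}$ for $B\ge1$.

The uniform error bounds of \cite{GH} play no role in the proof. Appendix~\ref{app:unif} shows that they follow from the same lemmas.

\section{Conclusion}

The regret guarantees for the PGB loss rest on two properties: the loss is pessimistic at every predictor, and it is nearly unbiased at the best one. Using them separately shortens the proof and weakens its hypotheses. Central and forward differences are not pessimistic, so Lemma~\ref{lem:oracle} does not cover them. It would be interesting to know how much smoothness they require away from $f^{OR}$.

\begin{thebibliography}{99}\small
\bibitem{BZAO} O. Bennouna, J. Zhang, S. Amin, and A. Ozdaglar. Addressing misspecification in contextual optimization. arXiv:2409.10479, 2024.
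\bibitem{DLTCS} C. B. Do, Q. Le, C. H. Teo, O. Chapelle, and A. Smola. Tighter bounds for structured estimation. \emph{NIPS}, 2008.
\bibitem{Dud} R. M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability} 6, 1978.
\bibitem{EEGT} O. El Balghiti, A. N. Elmachtoub, P. Grigas, and A. Tewari. Generalization bounds in the predict-then-optimize framework. \emph{NeurIPS}, 2019.
\bibitem{EG} A. N. Elmachtoub and P. Grigas. Smart ``predict, then optimize''. \emph{Management Science} 68, 2022.
\bibitem{GH} V. Gupta and M. Huang. Decision-focused learning with directional gradients. \emph{NeurIPS}, 2024. arXiv:2402.03256.
\bibitem{HM} S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
\bibitem{HKM} Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. \emph{Management Science} 68, 2022.
\bibitem{LG} H. Liu and P. Grigas. Risk bounds and calibration for a smart predict-then-optimize method. \emph{NeurIPS}, 2021.
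\bibitem{Mau} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{MK} D. McAllester and J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. \emph{NIPS}, 2011.
\bibitem{MZ} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR} 4, 2003.
\bibitem{MRT} M. Mohri, A. Rostamizadeh, and A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd edition. MIT Press, 2018.
\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
The first inequality holds by definition. If $z\in\Z$ and $t^\top z=V(t)$, then $V(t-hy)\le(t-hy)^\top z=V(t)-hy^\top z$, which gives the second. The third follows from $V(t)\le t^\top\pihat(t-hy)=V(t-hy)+h\,\ell(t-hy,y)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}
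\begin{proof}
Condition on $Y=y$ and let $g$ be the density of $f^{OR}(X)$. Then $g(t+hy)\ge e^{-Lh}g(t)\ge(1-Lh)g(t)$. Since $w(t)\equiv B-\ell(t,y)$ lies in $[0,2B]$,
\[
\int w(t-hy)g(t)\,dt=\int w(t)g(t+hy)\,dt\ \ge\ \int w(t)g(t)\,dt-2BLh.
\]
Averaging over $y$ and using Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:shift}
P\pgb(f^{OR})\ \le\ \E[\ell(f^{OR}(X)-hY,Y)]\ \le\ P\ell(f^{OR})+2BLh.
\end{equation}
Now let $\Delta\equiv\sup_{f\in\F}(P-P_n)\phi(f)$. By $\ell\le\phi\le\pgb$ and the definition of $\hat f_h$,
\[
P\ell(\hat f_h)\ \le\ P_n\phi(\hat f_h)+\Delta\ \le\ P_n\pgb(\hat f_h)+\Delta\ \le\ P_n\pgb(f^{OR})+\Delta.
\]
Take expectations, and bound the two terms on the right by \eqref{eq:shift} and by symmetrization.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gen}}
\begin{proof}
We follow \cite{Mau}. Fix the data. Expectations over signs are finite averages, so it suffices to treat finite $\F$. For $v\in\R^d$ and $S=\sigma_i^\top v$, H\"older's inequality gives $(\E S^2)^3\le(\E|S|)^2\,\E S^4$. Since $\E S^2=\|v\|^2$ and $\E S^4\le3\|v\|^4$, we get $\|v\|\le\sqrt3\,\E|\sigma_i^\top v|$.

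As a minimum of $B$-Lipschitz functions, $V$ is $B$-Lipschitz, so $\pgb$ is $(2B/h)$-Lipschitz in $t$. Put $\psi_i(f)\equiv\pgb(f(X_i),Y_i)$ and $c\equiv2\sqrt3B/h$. For any $u:\F\to\R$,
\begin{align*}
\E_{\epsilon_i}\max_f\big[u(f)+\epsilon_i\psi_i(f)\big]
&=\tfrac12\max_{f,f'}\big[u(f)+u(f')+\psi_i(f)-\psi_i(f')\big]\\
&\le\tfrac12\,\E_{\sigma_i}\max_{f,f'}\big[u(f)+u(f')+c\,|\sigma_i^\top(f(X_i)-f'(X_i))|\big]\\
&=\E_{\sigma_i}\max_f\big[u(f)+c\,\sigma_i^\top f(X_i)\big].
\end{align*}
In the last step, symmetry in $f,f'$ removes the absolute value, the maximum splits in two, and $-\sigma_i$ has the law of $\sigma_i$. Apply this for $i=1,\dots,n$ in turn, conditioning on the other signs and letting $u$ be the sum of the other terms. The result is $r(A_{\pgb})\le c\,\E_\sigma\max_f\sum_i\sigma_i^\top f(X_i)$. Average over the data.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:thin}}
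\begin{proof}
Form $I$ by drawing $m$ coordinates uniformly with replacement, independently of $\epsilon$. Let $A'$ contain one member of $A$ for each restriction to $I$ that occurs, and let
\[
D\equiv\max\{\epsilon^\top(a-a'):a,a'\in A\text{ agree on }I\}.
\]
Comparing each $a$ with its representative shows that $r(A)\le r(A')+\E_\epsilon D$.

Set $\lambda\equiv B^{-1}\sqrt{m/(2n)}$. Suppose $a$ and $a'$ differ in exactly $s$ coordinates. They agree on $I$ with probability $(1-s/n)^m\le e^{-sm/n}$. On the other hand, $\cosh x\le e^{x^2/2}$ gives $\E\,e^{\lambda\epsilon^\top(a-a')}\le e^{2\lambda^2B^2s}=e^{sm/n}$. The two factors cancel whatever $s$ is, so
\[
e^{\lambda\E D}\ \le\ \E\,e^{\lambda D}\ \le\ \sum_{a,a'\in A}\mathbb P(a,a'\text{ agree on }I)\;\E\,e^{\lambda\epsilon^\top(a-a')}\ \le\ |A|^2.
\]
Hence some $I$ has $\E_\epsilon D\le2\lambda^{-1}\log|A|=B\sqrt{8n/m}\,\log|A|$.
\end{proof}

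\subsection{Proof of Lemma~\ref{lem:poly}}
\begin{proof}
Let $K\equiv|\Z_\angle|$. If $K=1$, then $A_{\ell^+}$ is a single vector and $r(A_{\ell^+})=0$, so assume $K\ge2$. The value $\ell^+(f(x),y)$ is the largest $y^\top z$ among the vertices $z$ that are optimal for $f(x)$. It therefore depends on $f$ only through the $K^2$ tests
\begin{equation}\label{eq:tests}
(z-z')^\top f(x)\le0,\qquad z,z'\in\Z_\angle.
\end{equation}
Put $m_j\equiv\nu K^{2j}$ for $j\ge1$. By Sauer's lemma with $M=m_jK^2$, the number of restrictions of $A_{\ell^+}$ to any set of at most $m_j$ coordinates is at most $(eK^{2j+2})^\nu\le K^{(2j+4)\nu}$.

Choose $J\ge1$ with $m_J\ge n$ and set $A_J\equiv A_{\ell^+}$. For $j=J-1,\dots,1$, obtain $A_j$ from $A_{j+1}$ by Lemma~\ref{lem:thin} with $m=m_j$. The count above gives $\log|A_j|\le(2j+4)\nu\log K$ for all $j\le J$. Apply Massart's lemma to $A_1$ and add the costs of thinning:
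\[
r(A_{\ell^+})\ \le\ B\sqrt{12\,n\nu\log K}+B\sqrt{8n\nu}\,\log K\sum_{j\ge1}\frac{2j+6}{K^j}.
\]
The sum is at most $\frac2K\sum_{j\ge1}(2j+6)2^{-j}=20/K$, and $\sqrt{\log K}\le K/2$. The claim follows because $\sqrt{12}+10\sqrt8<32$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Lemma~\ref{lem:basic}, both $\phi=\pgb$ and $\phi=\ell^+$ are allowed in Lemma~\ref{lem:oracle}. The first choice and Lemma~\ref{lem:gen} give i), since $4\sqrt3<7$. The second choice and Lemma~\ref{lem:poly} give ii).
\end{proof}

\section{The Normalization of $B$}\label{app:B}

Rescaling $\Z$ rescales regret linearly, whereas the first bound in \eqref{eq:source} contains $B^{3/2}$. The extra factor comes from the proof of \cite[Theorem 3.4]{GH}, where the loss is divided by $2B$ but its Rademacher complexity is not. This is harmless for $B\ge1$. The following example shows that no learning rule satisfies that bound for all $B>0$.

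Let $\Z=[-B,B]$ and $X=(N,U)$, where $N$ is uniform on $\{1,\dots,2n\}$ and $U$ is independent with density $e^{-|u|}/2$. Let $Y=\theta_N$ for an unknown $\theta\in\{\pm1\}^{2n}$. Let $\F$ consist of the predictors $f_s(j,u)=s_j+u$ for $s\in\{\pm1\}^{2n}$. Given $Y$, the density of $f_s(X)$ is a mixture of translates of $e^{-|u|}/2$. Hence every predictor satisfies the density condition with $L=1$. Also $\Rad\le1$.

Since $\E\,\mathrm{sgn}(s_j+U)=(1-e^{-1})s_j$, the excess regret of $f_s$ is $2B(1-e^{-1})$ times the fraction of indices with $s_j\ne\theta_j$. At least half of the indices are absent from the data. For uniformly random $\theta$, any rule errs on each absent index with probability $1/2$. So for some $\theta$ its expected excess regret is at least $B(1-e^{-1})/2$. At $B=1/n$, however, the first expression in \eqref{eq:source} is at most $2B/\sqrt n$.

\section{Recovering the Uniform Error Bounds}\label{app:unif}

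Suppose, as in \cite{GH}, that the density condition holds for every $f\in\F$. Then so does \eqref{eq:shift}. Let $Q$ be the right side of Theorem~\ref{thm:main} i), or of ii) under its hypotheses. We show that, with probability at least $1-\delta$,
\[
\sup_{f\in\F}\big|P_n\pgb(f)-P\ell(f)\big|\ \le\ Q+B\sqrt{2\log(2/\delta)/n}.
\]
This gives Theorem 3.4 (for $B\ge1$) and Theorem 3.7 of \cite{GH}.

In case i), take $\phi_1=\phi_2=\pgb$. In case ii), take $\phi_1=\ell^+$ and $\phi_2(t,y)=\ell^+(t-hy,y)$. In that case $\ell^+(\cdot,y)$ and $\ell(\cdot,y)$ agree off finitely many hyperplanes, which $f(X)-hY$ avoids almost surely. In both cases, Lemma~\ref{lem:basic} and \eqref{eq:shift} therefore give
\[
-(P-P_n)\phi_1(f)\ \le\ P_n\pgb(f)-P\ell(f)\ \le\ (P_n-P)\phi_2(f)+2BLh.
\]
In case ii), the proof of Lemma~\ref{lem:poly} applies to $\phi_2$ once the threshold $0$ in \eqref{eq:tests} is replaced by $h(z-z')^\top y$. By symmetrization and Lemmas~\ref{lem:gen} and~\ref{lem:poly}, both $\sup_f(P-P_n)\phi_1(f)$ and $\sup_f(P_n-P)\phi_2(f)$ have mean at most $Q-2BLh$.

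Each supremum changes by at most $2B/n$ when one observation changes. McDiarmid's inequality \cite[Appendix D]{MRT} says that such a function of $n$ independent observations exceeds its mean by more than $\tau>0$ with probability at most $e^{-n\tau^2/(2B^2)}$. A union bound over the two suprema finishes the argument.

\end{document}
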